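# Decidability Dichotomies for Synthesis with Uncomputable Symbols modulo Uninterpreted Functions and Linear Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursion-free program realizes a specification with uncomputable symbols if it satisfies the specification without using those symbols. We determine when the existence of such a program is decidable. Our specifications are single-invocation and quantifier-free. They use many-sorted uninterpreted functions, alone or with either linear integer arithmetic (including division by constants) or linear real arithmetic. We fix a finite signature of computable functions and predicates and a tuple of outputs, and leave the inputs and the uncomputable symbols unrestricted. Total function synthesis is then decidable if six explicit conditions on the signature and the outputs hold. Otherwise it is $\Sigma^0_1$-complete, even without uncomputable symbols. For partial function synthesis we prove a second dichotomy, which depends on the signature alone. As a special case, we classify the decidable classes of many-sorted universal sentences with equality and arbitrarily many constants, by signature and quantifier prefix.

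## I. Introduction

Deductive synthesis turns a logical specification into a program that provably satisfies it. The specification may need symbols that the program is not allowed to evaluate, for example to say that the output is at least as good as any competitor. These *uncomputable* symbols were introduced in [1]. Hozzová and Bjørner [2] define total and partial function synthesis in their presence, and give SMT-based procedures for uninterpreted functions (EUF) and linear integer and real arithmetic (LIA and LRA).

Existing guarantees for such procedures are conditional. The algorithm of [2] is complete for theories with quantifier elimination, and the calculus of [3] finds a program under the assumption that one exists. Hozzová and Bjørner point to two obstacles to a general decision procedure: their formulas lie in an undecidable prefix class, and EUF with LIA lacks finite uniform interpolants. This leaves open which vocabularies admit a synthesizer that always terminates, either with a program or with the verdict that there is none.

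We answer this question for every finite many-sorted signature with at most one arithmetic sort. Sorts make the answer considerably richer than in the classical one-sorted decision problem [4]. Consider linked lists whose nodes carry keys, where each key has an owner. Synthesizing a node together with any number of keys is decidable. Synthesizing two nodes is undecidable. So is synthesizing a node and a key, once keys have a second attribute.

*Contributions.* For quantifier-free specifications over EUF, EUF with LIA, and EUF with LRA, we prove:

1. A decidability dichotomy for *total function synthesis*, by computable signature and output sorts (Theorem 4). Uncomputable symbols never move this boundary.
2. A decidability dichotomy for *partial function synthesis*, by computable signature (Theorem 5).
3. A method for *projecting away* uncomputables and arithmetic that needs no finite uniform interpolants and covers all decidable cases of total synthesis (Section IV).
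4. A *finite model property* for a class of universal sentences with infinite Herbrand universes (Section V).

## II. Preliminaries

We use many-sorted first-order logic with equality. Sorts are nonempty. Predicates are kept apart from functions, so there is no Boolean sort. We write $\simeq$ for equality and boldface for tuples.

At most one sort, $\mathbb A$, is *arithmetic*, and the others are *uninterpreted*. The sort $\mathbb A$ carries either LIA, with $0,1,+,-,<$ and integer division by positive constants, or LRA, with $0,1,+,<$ and multiplication by rational constants. Let $T$ be the complete theory of $\mathbb Z$, respectively $\mathbb R$, in this language. A *structure* may interpret $\mathbb A$ as any model of $T$. It is *standard* if this model is $\mathbb Z$, respectively $\mathbb R$.

We use the following well-known properties. The theory $T$ has effective quantifier elimination, and every substructure of a model of $T$ is an elementary substructure. Validity of ground formulas with uninterpreted symbols is decidable, and is the same over standard structures as over all structures. A set defined by an LIA formula is effectively a finite union of linear sets $b+\mathbb Np_1+\dots+\mathbb Np_k$ [5]. A set defined by an LRA formula is effectively a finite union of relatively open rational polyhedra.

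We also use three classical theorems.

- **Rabin** [6], [4]: satisfiability is decidable for one-sorted first-order sentences with equality, unary predicates and one unary function.
- **Gurevich** [7], [4]: satisfiability is $\Pi^0_1$-complete for one-sorted sentences $\forall y.\psi$, where $\psi$ is quantifier-free and uses only equality and two unary functions.
- **Minsky** [8]: it is $\Pi^0_1$-complete whether a deterministic two-counter machine runs forever from $(q_0,0,0)$.

A transition of such a machine applies one operation to each counter: *increment*, *decrement* (enabled on positive values), *zero* (enabled on $0$), or *keep*. At most one transition is enabled in each configuration.

## III. Realizability of Total and Partial Functions

### A. Specifications and Realizers

Fix a finite signature $\Sigma$ of uninterpreted functions and predicates of positive arity, and a tuple $\boldsymbol y$ of sorted variables called *outputs*. The next definition follows [2].

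**Definition 1 (Synthesis Problems).** A *specification* over $(\Sigma,\boldsymbol y)$ is a quantifier-free formula $\Phi[\boldsymbol y]$. Besides $\Sigma$ and arithmetic, it may use *inputs* (constants and propositional symbols), *uncomputable* symbols $\boldsymbol u$ of any arity, and additional uninterpreted sorts. We assume that every sort has an input. The *computable* symbols are those of $\Sigma$, the inputs, and the arithmetic symbols.

A *program* $R$ is a finite case distinction whose conditions are ground computable formulas and whose results are tuples of ground computable terms. It is a *realizer* if $\Phi[R]$ is valid. A *partial solution* is a pair $\langle C,R\rangle$, with $C$ a ground computable formula, such that
$$C\implies\Phi[R]\qquad\text{and}\qquad(\exists\boldsymbol y.\forall\boldsymbol u.\Phi)\implies C$$
hold in all standard structures.

The problems $\mathrm{Total}(\Sigma,\boldsymbol y)$ and $\mathrm{Partial}(\Sigma,\boldsymbol y)$ ask whether a given specification has a realizer, respectively a partial solution.

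### B. Tame Signatures

The *sort graph* has an edge $s\to t$ whenever a function of $\Sigma$ has an argument of sort $s$ and result sort $t$. Reachability includes paths of length zero. We apply terminology about sorts also to outputs and argument positions of those sorts.

**Definition 2 (Clocks and Data).**

- An output is *cyclic* if its sort is uninterpreted and lies on a cycle.
- A *clock* is a strongly connected component containing the sort of a cyclic output.
- A sort is *active* if it is reachable from a clock, and *passive* otherwise.
- A *data sort* is an active sort outside all clocks.
- A sort is *visible* if it is reachable from an output whose sort is a data sort.

**Definition 3 (Tameness).** The pair $(\Sigma,\boldsymbol y)$ is *tame* if:

1. No clock contains $\mathbb A$. For each clock, the functions with their result and some argument in it are unary and form one simple cycle.
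2. No clock reaches $\mathbb A$ or a cycle outside itself.
3. No two distinct cyclic outputs reach a common data sort. Nor does one of them reach an argument position of a predicate while the other reaches a different position of that predicate.
4. A predicate with a visible argument position has no other active position.
5. Each visible sort is an argument sort of at most one function, and that function is unary.
6. If some output is arithmetic, then no symbol of $\Sigma$ has an arithmetic argument.

The signature $\Sigma$ is *strongly tame* if $(\Sigma,\boldsymbol y)$ is tame for every $\boldsymbol y$.

For a single output, conditions 3–5 are vacuous. Taking two outputs of every sort shows that $\Sigma$ is strongly tame exactly when:

- no symbol has an arithmetic argument;
- every sort on a cycle is an argument sort of exactly one function, which is unary; and
- no predicate has two argument positions whose sorts lie on cycles.

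*Example 1 (Lists).* Let $\Sigma$ consist of $\mathit{next}:\mathit{Node}\to\mathit{Node}$, $\mathit{key}:\mathit{Node}\to\mathit{Key}$ and $\mathit{owner}:\mathit{Key}\to\mathit{User}$.

| Outputs | Change to $\Sigma$ | Status |
|---|---|---|
| one node | add any predicates | tame |
| one node, any number of keys and users | none | tame |
| one node | add a function $\mathit{Node}\to\mathit{Node}$ | violates 1 |
| one node | let $\mathit{User}=\mathbb A$ | violates 2 |
| two nodes | none | violates 3 |
| one node, one key | add a binary predicate on keys | violates 4 |
| one node, one key | add a function $\mathit{Key}\to\mathit{User}$ | violates 5 |

### C. The Classification

**Theorem 4 (Total Functions).** *If $(\Sigma,\boldsymbol y)$ is tame, then $\mathrm{Total}(\Sigma,\boldsymbol y)$ is decidable. A single algorithm works for all tame pairs and returns a realizer when there is one. Otherwise the problem is $\Sigma^0_1$-complete, even for specifications without uncomputables.*

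**Theorem 5 (Partial Functions).** *$\mathrm{Partial}(\Sigma,\boldsymbol y)$ is decidable if and only if $\Sigma$ is strongly tame.*

We prove Theorem 4 in Sections IV–VI and Theorem 5 in Section VII.

### D. Obstructions

Both proofs start from a form of Herbrand's theorem. A structure $A$ for the computable symbols is an *obstruction* if, for every tuple $\boldsymbol a$ of output values in $A$, the formula $\Phi[\boldsymbol a]$ is false in some extension of $A$ under some interpretation of $\boldsymbol u$.

A ground computable formula $C$ is *sufficient* if $C\implies\Phi[R]$ is valid for some program $R$. Sufficient conditions include $\bot$ and are closed under disjunction.

**Proposition 6.**

*(a) Every sufficient condition is false in every obstruction.*

*(b) If all sufficient conditions are false in $M$, then the substructure $A$ of $M$ generated by the inputs is an obstruction.*

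*(c) $\Phi$ has no realizer if and only if it has an obstruction.*

*Proof.* (a) Passing to an extension changes neither the truth value of $C$ nor the value of $R$.

(b) Write $\boldsymbol a$ as a tuple $\boldsymbol t$ of ground terms. Suppose the ground computable literals true in $A$ were inconsistent with $\neg\Phi[\boldsymbol t]$. By compactness, a finite conjunction of them would be sufficient, contrary to assumption. So they have a common model with $\neg\Phi[\boldsymbol t]$, and this model extends $A$.

(c) If there is a realizer, then $\top$ is sufficient and (a) applies. Otherwise no sufficient condition is valid. By compactness some structure falsifies all of them, and (b) applies. ∎

Without uncomputables, the obstructions are just the models of $\forall\boldsymbol y.\neg\Phi$. Theorem 4 therefore has the following consequence.

**Corollary 7 (Many-Sorted Universal Sentences).** *Let all sorts be uninterpreted. Consider the sentences $\forall\boldsymbol y.\psi$, with $\psi$ quantifier-free over $\Sigma$, equality and arbitrarily many constants. Their satisfiability is decidable if conditions 1–5 hold, and $\Pi^0_1$-complete otherwise.*

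## IV. Projecting Away Uncomputables and Arithmetic

Realizers can be enumerated, so our task is to enumerate the specifications that have an obstruction. We reduce this task to the satisfiability of universal sentences over the active sorts.

### A. Patterns and Anchors

A *pattern* $P$ consists of a sort-respecting partition $X$ of the outputs and the subterms of $\Phi$, together with truth values for the atoms of $\Phi$. These choices must make $\Phi$ false and respect congruence for all uninterpreted symbols. An equality must be true exactly when its sides are in one class. With the classes as variables, the pattern determines:

- a *fact* $g(\boldsymbol x)\simeq x$ for each subterm headed by an input or a function of $\Sigma$;
- a *fact* $p(\boldsymbol x)$ or $\neg p(\boldsymbol x)$ for each atom headed by an input or a predicate of $\Sigma$;
- an arithmetic formula $\theta_P$, stating that the arithmetic classes are pairwise distinct and that the arithmetic operations and comparisons have the chosen results.

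An *embedding* of $P$ in $B$ at $\boldsymbol a$ is an injective sort-preserving map $X\to B$ that sends the outputs to $\boldsymbol a$ and satisfies the facts and $\theta_P$. By congruence and injectivity, an embedding prescribes consistent values for the uncomputables. Hence
$$B\models\exists\boldsymbol u.\neg\Phi[\boldsymbol a]\quad\text{iff}\quad\text{some pattern embeds in $B$ at $\boldsymbol a$.}\tag{$*$}$$

We now isolate the part of an embedding that has to stay inside a given structure.

**Definition 8 (Anchor).** A set $K\subseteq X$ is *closed* if it contains the outputs and the result of every function fact whose arguments lie in $K$. An *anchor* in $A$ at $\boldsymbol a$ is an injective sort-preserving map $\alpha:K\to A$, with $K$ closed, that sends the outputs to $\boldsymbol a$ and satisfies all facts whose arguments lie in $K$.

Let $S(P,K,\alpha)$ be the set of assignments to the arithmetic classes outside $K$ that, together with $\alpha$, satisfy $\theta_P$ in $A$. It depends only on the arithmetic values of $\alpha$, which we call its *parameters*. The set, and the anchor, are *large* if for every finite $H$ the set has a point with no coordinate in $H$. Without arithmetic, every anchor is large.

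For each such set $S$ that is not large, fix a finite set $H(S)$ of arithmetic elements of $A$ containing a coordinate of every point of $S$.

**Proposition 9.** *Let $\boldsymbol a$ lie in $A$.*

*(a) If $P$ has a large anchor in $A$ at $\boldsymbol a$, then $P$ embeds at $\boldsymbol a$ in an extension of $A$.*

*(b) Conversely, if $P$ has such an embedding, then a large anchor can be built from $\boldsymbol a$ in at most $|X|$ steps. Each step adds either the result of a fact with earlier arguments, or a class whose value lies in some $H(S)$ with earlier values as parameters.*

*Proof.* (a) By compactness, $\theta_P$ has a solution in an elementary extension of the arithmetic part of $A$ that agrees with $\alpha$ and is new on all classes outside $K$. Add a new element for each remaining class outside $K$. Every fact not yet satisfied has an argument outside $K$, so it concerns a new tuple. These facts are consistent by congruence and injectivity. Impose them and complete the interpretation arbitrarily.

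(b) Let $\beta$ be the embedding. Start with the outputs as $K$, and maintain $\beta(K)\subseteq A$. If $K$ is not closed, add a missing result. If $K$ is closed but $S=S(P,K,\beta|_K)$ is not large, then every point of $S$ has a coordinate in $H(S)$. This first-order arithmetic statement remains true in the extension. Thus $\beta$ sends some class outside $K$ into $H(S)$, and we add that class. When neither step applies, $\beta|_K$ is a large anchor. ∎

The next proposition removes arithmetic outputs under condition 6.

**Proposition 10.** *Suppose no symbol of $\Sigma$ has an arithmetic argument, and let $\boldsymbol y'$ be the non-arithmetic outputs. One can compute a quantifier-free computable formula $\gamma$ such that the obstructions are exactly the models of $\forall\boldsymbol y'.\gamma$.*

*Proof.* Let $K_0$ be the least closed set of a pattern $P$, and let $K$ consist of $K_0$ and all arithmetic classes. No fact has an arithmetic argument, so $K$ is closed, and a fact with arguments in $K$ has its arguments in $K_0$.

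An embedding in an extension of $A$, at a tuple $\boldsymbol a$ of $A$, maps $K_0$ into $A$. By elementarity, the other arithmetic values can be chosen again inside $A$ so that $\theta_P$ holds. With Proposition 9(a), it follows that $P$ embeds at $\boldsymbol a$ in an extension iff some anchor on $K$ at $\boldsymbol a$ satisfies $\theta_P$.

The values on $K_0$ are given by terms in $\boldsymbol a$, so this condition needs only arithmetic quantifiers. Take the disjunction over all patterns, and quantify the arithmetic outputs universally. No quantified variable occurs below an uninterpreted symbol, so quantifier elimination for $T$ yields $\gamma$. ∎

### B. Frames

In this subsection, assume that $\mathbb A$, if present, is passive and is not an output sort. Symbols may have arithmetic arguments, so a formula like $\gamma$ need not exist. We show instead that every obstruction needs only finitely many passive elements, and we enumerate the possibilities.

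**Definition 11 (Frame).** A *frame* $F$ consists of:

- a finite nonempty set $F_s$ for each passive sort $s$;
- an interpretation on these sets of all inputs and symbols of $\Sigma$ that involve only passive sorts;
- a set $G$ of triples $(P,K,\alpha_0)$, where $\alpha_0$ maps the arithmetic classes of $K$ into $F_{\mathbb A}$.

We require an injection of $F_{\mathbb A}$ into some model of $T$ under which all sets $S(P,K,\alpha_0)$ named in $G$ are large.

For every other input or symbol of $\Sigma$, introduce one copy for each way of filling its passive argument positions from $F$. This gives a signature $\Sigma_F$ on the active sorts. A $\Sigma_F$-structure amounts to an interpretation of $\Sigma$ and the inputs whose passive part is $F$, with $F_{\mathbb A}$ a bare set.

Call $K$ *generated* if its active members are obtained from the outputs and its passive members by repeatedly taking results of facts. Let $\sigma_F$ state:

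> At every tuple of output values, some pattern has an anchor on a generated set whose triple belongs to $G$.

Such an anchor is determined by the outputs and its passive values, and the latter range over $F$. Hence $\sigma_F$ is, effectively, a universal $\Sigma_F$-sentence whose variables are the active outputs. It contains neither arithmetic nor uncomputables.

**Proposition 12.** *The frames can be enumerated. The specification has an obstruction if and only if $\sigma_F$ is satisfiable for some frame $F$.*

*Proof.* *Enumeration.* We show that the requirement in Definition 11 is decidable. Let $\boldsymbol p$ be variables for the elements of $F_{\mathbb A}$. Let $W(\boldsymbol p,\boldsymbol v)$ state that the $\boldsymbol p$ are distinct and that $\boldsymbol v$ lies in the product of the sets named in $G$. These sets are all large iff their product is.

A set is large iff, for every $N$, it has $N$ points that differ pairwise in every coordinate. By compactness and completeness of $T$, the requirement holds iff for every $N$ some standard $\boldsymbol p$ admits $N$ such points $\boldsymbol v$.

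Decompose $W$ into nonempty linear sets or relatively open polyhedra. By the pigeonhole principle, the property holds for $W$ iff it holds for one piece. It holds for a piece iff the direction space of its affine hull contains a vector that is zero on $\boldsymbol p$ and nonzero on every coordinate of $\boldsymbol v$. For necessity, subtract two points. For sufficiency, move along a suitable multiple of a rational such vector, starting deep enough inside the piece. The last condition is decided by linear algebra.

*From a frame to an obstruction.* In a model of $\sigma_F$, replace $F_{\mathbb A}$ by the model of $T$ from Definition 11, and extend the symbols arbitrarily. No output is arithmetic, so no new tuple of output values appears. By Proposition 9(a) and $(*)$, the result is an obstruction.

*From an obstruction to a frame.* Let $A$ be an obstruction, and let $n$ bound the number of classes in a pattern. For a finite set $Y$ of passive elements, obtain the finite set $Y^+$ by adding:

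- all passive values of inputs and of functions of $\Sigma$ applied to $Y$;
- all sets $H(S)$ with parameters in $Y$.

Let $\mathrm{cl}(Y)$ be the $n$-th iterate. A function with a passive result has only passive arguments. So if the passive components of $\boldsymbol a$ lie in $Y$, the anchor from Proposition 9(b) has all its passive values in $\mathrm{cl}(Y)$. Its domain is generated.

Let $Y_0$ contain one element of each passive sort. Obtain $Y_{i+1}$ from $Y_i$ by adding the elements of $\mathrm{cl}(Y_i)$ that belong to output sorts. A passive output sort $s$ lies on no cycle. The elements produced in $s$ therefore depend only on the part of $Y_i$ in the other sorts that reach $s$. Sorts without outputs never grow, and reachability partially orders the passive output sorts. By induction along this order, the sequence stabilizes at a finite set $Y$.

Take $\mathrm{cl}(Y)$ as the passive part of the frame, redirecting arbitrarily any function value that falls outside it. Let $G$ contain all triples over it that are large in $A$. Keep the active sorts of $A$. All passive output values now lie in $Y$, so the anchors above survive and $\sigma_F$ holds. ∎

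## V. Deciding Tame Signatures

For a tame pair, the sorts of $\Sigma_F$ split into *components*, each consisting of a clock and the data sorts it reaches. By conditions 2 and 3, the components are disjoint and no symbol involves two of them.

If a component has two or more cyclic outputs, then by condition 3 it has no data sorts and only unary predicates. Take the disjoint union of its sorts and merge the cycle into one unary function. Rabin's theorem then decides satisfiability. The remaining components have exactly one cyclic output.

### A. Finite Models

**Proposition 13.** *Consider a component of $\Sigma_F$, for a tame pair, with one cyclic output $y$ and data outputs $\boldsymbol z$. Every satisfiable sentence $\forall y\forall\boldsymbol z.\psi$ over it, with $\psi$ quantifier-free, has a finite model.*

*Proof.* Write $f$ for the union of the functions on the cycle, and $\Sigma'$ for the other symbols of positive arity. The sort graph of $\Sigma'$ is acyclic, and all its functions have data results.

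By conditions 4 and 5, the symbols with a visible argument are unary predicates and at most one unary function per sort. We regard this function as the *parent* map, so the visible elements form a forest of bounded height. We call all other sorts, including those of the clock, *hidden*.

*Step 1: rays and windows.* Let $M$ be a model, and restrict its clock sorts to the values of ground terms. The clock elements then form finitely many $f$-orbits. Two infinite orbits are disjoint or share a tail. Cutting the tails far enough out, we partition the clock elements into a finite set $Z_0$ and finitely many *rays* $r_0,r_1,\dots$ with $f(r_i)=r_{i+1}$, such that:

- $Z_0$ contains the values of the clock constants and of the ground clock terms of $\psi$;
- $f$ maps $Z_0$ into $Z_0$ and the first elements of the rays.

Choose $m$ so that every clock term of $\psi$ containing $y$ is $f^i(y)$ with $i\le m$. The *window* of a clock element $a$ is $(a,f(a),\dots,f^m(a))$. Let $Z$ consist of $Z_0$ and the elements $r_0,\dots,r_m$ of every ray.

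In this proof, *closed* means closed under the functions of $\Sigma'$. Let $W_0$ be the closure of $Z$ and the values of the data constants. Let $W(a)$ be the closure of $W_0$ and the window of $a$. By acyclicity, the sizes $|W(a)|$ have a common bound $\ell$. Let $L$ be $\ell$ plus $|\boldsymbol z|$ times the number of sorts.

*Step 2: a finite forest.* Define the *color* of a visible element inductively from the leaves. It records the sort, the true predicates, and the number of children of each color, capped at $L$. There are finitely many colors. Form a finite subforest $V$ by keeping $L$ roots of each color, and then $L$ children of each color below each kept element. Where there are fewer than $L$, keep them all.

Consider a color-preserving isomorphism between parent-closed subsets of $M$ and of $V$, each of size less than $L$. It extends, in either direction, to any further element that is a root or whose parent is already matched. Indeed, the matched siblings of that color are equally many on both sides and number fewer than $L$, while the totals agree up to $L$.

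*Step 3: a finite structure for $\Sigma'$.* Let $D$ be a $\Sigma'$-structure with visible part $V$. A *match* is a color-preserving $\Sigma'$-embedding into $D$ of a closed subset of $M$ of size at most $L$. We claim that there is a finite $D$ for which every match extends to every closed superset of size at most $L$.

Order the sorts so that result sorts precede argument sorts. Adding elements in this order keeps the domain closed, so it suffices to add one element $e$ at a time. Step 2 handles visible $e$.

For hidden $e$ we must meet a *request*. It consists of a sort, at most $L$ elements of $D$, and prescribed values for the symbols on all tuples that are formed from these elements and the new one and contain the new one. There are at most $\kappa$ prescriptions, where $\kappa$ depends only on $L$ and $\Sigma'$.

Put $\lambda=\kappa+1$ and take $N\ge\max(2,|V|)$. Give the $j$-th hidden sort $N^{\lambda^j}$ elements, for $j=1,2,\dots$. Choose the values of all symbols with hidden arguments independently and uniformly at random.

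For a request in the $j$-th hidden sort, each prescribed value is a truth value, lies in $V$, or lies in an earlier hidden sort. A candidate outside the given elements thus meets the request with probability at least $N^{-\kappa\lambda^{j-1}}$. Different candidates involve disjoint sets of tuples. The request therefore fails with probability at most
$$\exp\big(-(N^{\lambda^j}-L)\,N^{-\kappa\lambda^{j-1}}\big)\le\exp(L-N).$$
The number of requests is polynomial in $N$. For large $N$, some $D$ meets them all.

*Step 4: following the rays.* Extend the empty match to a match $h_0$ on $W_0$. If $a\in Z_0$ or $a$ begins a ray, then $W(a)=W_0$, and we put $h_a=h_0$. Along a ray, obtain $h_{r_{i+1}}$ by restricting $h_{r_i}$ to $W(r_i)\cap W(r_{i+1})$ and extending to $W(r_{i+1})$.

All these matches extend $h_0$. A clock element outside $Z$ belongs to $W(a)$ only for consecutive elements $a$ of one ray. Hence the matches agree on clock elements, where they define a single map $\pi$ into $D$.

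*Step 5: folding the rays.* Since $D$ is finite, each ray has indices $i>m$ and $i'>i+m$ such that the windows of $r_i$ and $r_{i'}$ have the same image under $\pi$. Delete $r_{i'},r_{i'+1},\dots$ and set $f(r_{i'-1})=r_i$.

Let $M'$ consist of these finite clock sorts and the data sorts of $D$. Evaluate the symbols of $\Sigma'$ in $D$, after applying $\pi$ to clock arguments. Keep the clock constants and interpret the data constants through $h_0$.

Fix a value $a$ of $y$ in $M'$. Its windows in $M'$ and in $M$ have the same image under $\pi$. They also satisfy the same equalities, internally and with $Z$, because the new cycles avoid $Z$ and are longer than $m$. So every data term without $\boldsymbol z$ evaluates in $M'$ to the $h_a$-image of its value in $M$, and every atom without $\boldsymbol z$ keeps its truth value.

Now fix values of $\boldsymbol z$ in $V$. By Step 2, the inverse of the visible part of $h_a$ extends to these values and their ancestors. This yields values of $\boldsymbol z$ in $M$. The atoms containing $\boldsymbol z$ are equalities and unary predicates on visible terms, so they too have the same truth values in both structures. Since $\psi$ holds in $M$, it holds in $M'$. ∎

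### B. A Decision Procedure

It remains to separate the components. Write $\sigma_F=\forall\boldsymbol y_1\dots\forall\boldsymbol y_k.\psi$, with the variables grouped by component. Each atom of $\psi$ belongs to one component.

A *splitting* assigns to each component $i$ a set $\Theta_i$ of truth assignments to its atoms, such that every combination from $\Theta_1\times\dots\times\Theta_k$ satisfies $\psi$. Then $\sigma_F$ is satisfiable iff, for some splitting, all sentences $\forall\boldsymbol y_i.\bigvee\Theta_i$ are satisfiable. In one direction, take the assignments realized in a model. In the other, put the component models side by side.

> **Algorithm 1: Total Function Synthesis for Tame Pairs**
>
> Given $\Phi$, run two searches in parallel.
>
> 1. Enumerate programs $R$. Return $R$ if $\Phi[R]$ is valid.
> 2. If some output is arithmetic, use the specification $\neg\gamma$ of Proposition 10 for this search. Dovetail over all frames and splittings. Test components with several cyclic outputs by Rabin's theorem, and search for finite models of the others. Return "unrealizable" if all components of some splitting are satisfiable.

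*Proof of Theorem 4, tame case.* Passing to $\neg\gamma$ preserves the obstructions and tameness. By conditions 2 and 6, the assumptions of Section IV-B then hold. By Propositions 12 and 13, the second search succeeds iff there is an obstruction. By Proposition 6(c), exactly one search succeeds. ∎

## VI. Undecidable Signatures

The first search of Algorithm 1 shows that $\mathrm{Total}(\Sigma,\boldsymbol y)$ is always in $\Sigma^0_1$. By Proposition 6(c), the following result, applied with $\Phi=\neg\psi$, completes the proof of Theorem 4.

**Proposition 14.** *If $(\Sigma,\boldsymbol y)$ is not tame, there is a computable map from the instances of a $\Pi^0_1$-complete problem to universal sentences $\forall\boldsymbol y.\psi$ over $\Sigma$, arithmetic and constants, with the following property. Positive instances give sentences with a standard model, and negative instances give sentences with no model.*

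The proof occupies this section. A walk in the sort graph, with a symbol and an argument position chosen for each edge, gives a *path term* $t[x]$. To form it, apply the symbols in turn to $x$ and fill the other positions with fresh *padding* constants.

### A. Condition 6 Fails

Let $y$ be an arithmetic output. A symbol with an arithmetic argument gives an atom $p[x]$ that can denote any set of numbers. For a function symbol, we compare its value with a constant.

Take a machine with states $0,\dots,n-1$, and encode $(q,v_1,v_2)$ as $n2^{v_1}3^{v_2}+q$. The enabled transition depends only on $q$ and on the residue $r\in\{1,\dots,6\}$ of $2^{v_1}3^{v_2}$ modulo $6$. It multiplies this number by a rational $\mu$ such that $6\mu$ and $r\mu$ are integers.

Put $N(y):=y\ge0\land p[-y]$. Assert $N(0)$, the implication $N(y)\implies N(y+1)$, and $p$ of the initial code. For all $q$ and $r$, assert
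$$N(y)\land p[n(6y+r)+q]\implies p[n\mu(6y+r)+q'],$$
where $q'$ is the next state. If no transition is enabled, the conclusion is $\bot$.

In any model, $p$ holds of all reachable codes, so the machine runs forever. Conversely, if it runs forever, let $p$ hold exactly of the reachable codes and the nonpositive integers.

### B. Condition 1 Fails

Let $y$ be a cyclic output of sort $s$ in the offending clock. A *return term* is the path term of a nonempty walk from $s$ to $s$ that does not visit $s$ in between. Every edge inside the clock lies on such a walk. Choose $\alpha[x]$ and $\beta[x]$ as follows.

- If the clock contains $\mathbb A$, let $\alpha$ be a return term through $\mathbb A$. Obtain $\beta$ by adding $1$ to an arithmetic subterm containing $x$.
- Otherwise, if an edge inside the clock comes from a non-unary symbol, let $\alpha$ be a return term using it. Obtain $\beta$ by changing one of its padding constants.
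- Otherwise, let $\alpha$ be a shortest return term and $\beta$ a return term using a symbol absent from $\alpha$.

Translate a sentence of Gurevich's class by replacing its two functions with $\alpha$ and $\beta$. A model of the translation gives a model of the original sentence.

Conversely, a satisfiable sentence of that class has a model on $\mathbb Z$, since disjoint unions of its models are again models. Interpret all uninterpreted sorts as $\mathbb Z$ and distinct padding constants as distinct integers. Make the functions whose result sort is not $s$ injective on integer tuples, with pairwise disjoint ranges of even integers.

The outermost symbol of $\alpha[x]$ or $\beta[x]$, together with the values of its arguments, now determines both $x$ and which of the two terms is being evaluated. In the third case this uses that, read from the outside, two distinct return terms differ before either ends. The outermost symbols occur nowhere else in these terms. We can therefore interpret them so that $\alpha$ and $\beta$ denote the two given functions.

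### C. One of Conditions 2–5 Fails

Assume condition 1, and consider the first failing condition among 2–5. Each case below supplies a cyclic output $y$ and possibly a second output $z$. We call the elements of the sort of $y$ *cells*. For $x$ in a clock, $x^{+j}$ denotes the term going $j$ times around that clock.

*The intended structure.* Number the transitions of a machine by natural numbers. Given an infinite run, define $\delta:\mathbb Z\to\mathbb Z$ to be zero on negative numbers, and put
$$\big(\delta(9i),\dots,\delta(9i+8)\big)=(-1,\ 2\tau,\ 2i,\ 2v_1,\ 2v_2,\ w_1,\ e_1,\ w_2,\ e_2).$$
Here $\tau$ is the transition at step $i$, and $v_1,v_2$ are the counter values before it. We put $w_j=2v+1$ and $e_j=2v+2$, where $v$ is the smaller of the values of counter $j$ before and after the step.

Interpret all uninterpreted sorts as $\mathbb Z$. In the clock of $y$, the cycle function entering the sort of $y$ adds $1$, and the other cycle functions are identities. If $z$ is a cyclic output in another clock, treat that clock likewise.

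The *weight* of an element $x$ of these clocks is $\delta(x)$. Any other integer is its own weight. On integer arguments, a function with its result outside these clocks returns the sum of their weights. Padding constants have weight $0$. Thus a shortest path term starting at a cell $x$ has weight $\delta(x)$, and a path term that avoids these clocks is the identity.

*The counter formulas.* In each case we give atoms $\mathit{Is}_k(x)$, for $k=-1$ and even $k\ge0$, and formulas $\mathit{Zero}(a)$ and $\mathit{Succ}(a,w,b)$ on cells. The latter are conjunctions of quantifier-free formulas and formulas universally quantified over $z$. One case also uses a background sentence of this shape. We ensure:

- **(I)** In the intended structure, adjusted as stated in each case, the background holds and $\mathit{Is}_k(x)$ means $\delta(x)=k$. Moreover, $\mathit{Zero}(a)$ holds if $\delta(a)=0$, and $\mathit{Succ}(a,w,b)$ holds if the $\delta$-values are $2v,2v+1,2v+2$ with $v\ge0$.
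- **(II)** Every model of the background has a relation $a\Vdash v$ between cells and natural numbers with two properties. First, $\mathit{Zero}(a)$ implies that $a\Vdash v$ holds exactly for $v=0$. Second, $\mathit{Succ}(a,w,b)$ implies $b\nVdash0$ and, for all $v$, that $a\Vdash v$ iff $b\Vdash v+1$.

*The reduction.* For the first counter put $(a,a',w,e)=(y^{+3},y^{+12},y^{+5},y^{+6})$, and for the second $(y^{+4},y^{+13},y^{+7},y^{+8})$. Express the operations as follows.

| Operation | Formula |
|---|---|
| increment | $\mathit{Succ}(a,w,a')$ |
| decrement | $\mathit{Succ}(a',w,a)$ |
| zero | $\mathit{Zero}(a)\land\mathit{Zero}(a')$ |
| keep | $\mathit{Succ}(a,w,e)\land\mathit{Succ}(a',w,e)$ |

Let $\mathit{Op}_\tau(y)$ be the conjunction of the two formulas for transition $\tau$, and put
$$\mathit{At}_q(x):=\mathit{Is}_{-1}(x)\land\bigvee_{\tau\text{ leaving }q}\mathit{Is}_{2\tau}(x^{+1}).$$
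With a constant $c$, our sentence asserts the background, $\mathit{At}_{q_0}(c)$, $\mathit{Zero}(c^{+3})$ and $\mathit{Zero}(c^{+4})$. For each $\tau$ with target $q'$, it also asserts
$$\mathit{Is}_{-1}(y)\land\mathit{Is}_{2\tau}(y^{+1})\implies\mathit{Op}_\tau(y)\land\mathit{At}_{q'}(y^{+9}).$$
All occurrences of $\forall z$ can be pulled out as one quantifier.

If the machine runs forever, (I) gives a standard model with $c=0$. Conversely, take any model. We show by induction that the machine has an $i$-th configuration $(q,v_1,v_2)$, with $\mathit{At}_q(c^{+9i})$, $c^{+(9i+3)}\Vdash v_1$ and $c^{+(9i+4)}\Vdash v_2$. This holds for $i=0$. If it holds for $i$, then $\mathit{Op}_\tau(c^{+9i})$ holds for some $\tau$ leaving $q$. By (II), this transition is enabled, and the next counter cells represent its result. So the machine runs forever.

It remains to supply the counter formulas. All path terms below are shortest ones.

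*Condition 2.* If the clock of $y$ reaches $\mathbb A$, let $t=\mathbb A$ and $h[x]=x-2$. Otherwise let $t$ be a sort nearest to $y$ among those on a cycle outside its clock, and let $h$ go once around a shortest cycle at $t$. Let $d$ lead from $y$ to $t$.

In the second situation, adjust the last symbol of $h$ to subtract $2$ from the sum. This symbol can occur in $d$ only at the end. By the choice of $t$, it is then entered through a different argument position. We compensate by giving the value $2$ to the padding constant of $d$ in the position used by $h$.

With constants $c_k$ denoting $k$, put
$$\mathit{Is}_k(x):=d[x]\simeq c_k,\qquad \mathit{Zero}(a):=d[a]\simeq c_0,$$
$$\mathit{Succ}(a,w,b):=d[a]\simeq h[d[b]]\land d[b]\not\simeq c_0.$$
Then (I) holds. For (II), let $a\Vdash v$ mean that iterating $h$ from $d[a]$ first reaches $c_0$ after $v$ steps.

*Condition 3.* Let $y,z$ be the two cyclic outputs. Let $E(x,z)$ equate their path terms into the common data sort, or apply the predicate to their path terms into its two positions. In the latter case, interpret the predicate as equality of these two weights.

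In the intended structure, $E(x,z)$ then means $\delta(x)=\delta(z+\epsilon)$. The fixed offset $\epsilon\in\{0,1\}$ records whether the path from $z$ uses the function that adds $1$. Take constants of the sort of $z$ with $c'=-\epsilon$ and $\delta(c_k+\epsilon)=k$. They exist because $\delta$ takes the value $-1$ and all even nonnegative values.

The background is $E(c,c')\land\forall z.(E(c,z)\implies E(c,z^{+9}))$. Put $\mathit{Is}_k(x):=E(x,c_k)$ and
$$\mathit{Zero}(a):=E(a,c'^{+2})\land\forall z.\big(E(c,z)\implies\neg E(a,z^{+11})\big),$$
$$\mathit{Succ}(a,w,b):=\neg E(b,c'^{+2})\land\forall z.\big(E(c,z)\implies(E(a,z^{+2})\iff E(b,z^{+11}))\big).$$
Then (I) holds. The background gives $E(c,c'^{+9v})$ for all $v$. So (II) holds with $a\Vdash v$ defined as $E(a,c'^{+(9v+2)})$.

*Condition 4.* Let $z$ be a data output reaching the visible position of the predicate, and let $d$ lead from a cyclic output $y$ to the sort of $z$. By condition 3, the other active position is reached from the same $y$. Let $E(z,x)$ apply the predicate to the path terms from $z$ and from the cell $x$. Interpret it so that $E(z,x)$ means that $z$ is odd and $0<z<\delta(x)$.

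Define $\mathit{Is}_k$ as for condition 2, and put
$$\mathit{Zero}(a):=\forall z.\neg E(z,a),$$
$$\mathit{Succ}(a,w,b):=\neg E(d[w],a)\land\forall z.\big(E(z,b)\iff E(z,a)\lor z\simeq d[w]\big).$$
Then (I) holds. For (II), let $a\Vdash v$ mean that exactly $v$ elements $z$ satisfy $E(z,a)$.

*Condition 5.* Let $z$ be a data output reaching the offending sort, and let $d$ lead from a cyclic output $y$ to the sort of $z$. Prolong the path term from $z$ to the offending sort in two ways, obtaining $g_1[z]$ and $g_2[z]$. Use either two unary functions, or one non-unary function with different padding constants.

The data sorts are acyclic, so these last symbols occur neither earlier in the paths nor in $d$. We may thus adjust them, and their padding constants, so that $g_1[z]=\lfloor z/2\rfloor$ and $g_2[z]=\lceil z/2\rceil$. Put
$$\mathit{Pair}_i(p,p'):=p\not\simeq p'\land\forall z.\big(g_i[z]\simeq g_i[p]\iff z\simeq p\lor z\simeq p'\big),$$
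$$\mathit{Succ}(a,w,b):=\mathit{Pair}_1(d[a],d[w])\land\mathit{Pair}_2(d[w],d[b])\land d[b]\not\simeq c_0.$$
Define $\mathit{Is}_k$ and $\mathit{Zero}$ as for condition 2. Then (I) holds. In any structure, each $\mathit{Pair}_i$ is the graph of a partial involution. Let $h$ be the partial function that applies the second involution and then the first. The formula $\mathit{Succ}(a,w,b)$ implies $d[a]=h(d[b])$, so (II) holds as for condition 2.

This proves Proposition 14. ∎

## VII. Deciding Partial Function Synthesis

In the maximality condition of a partial solution, the uncomputables act as additional universal variables. This is why the boundary no longer depends on the outputs.

*Proof of Theorem 5.* Suppose $\Sigma$ is not strongly tame. Choose a tuple $\boldsymbol u$ with $(\Sigma,\boldsymbol u)$ not tame, and a sentence $\forall\boldsymbol u.\psi$ from Proposition 14. Regard $\boldsymbol u$ as uncomputable constants. Put $\Phi:=\psi\land u'\simeq c$, where $u'$ is uncomputable, $c$ is an input, and both have a fresh sort.

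If the sentence has no model, then $\langle\bot,R\rangle$ is a partial solution for any $R$. If it has a standard model, add the fresh sort as a singleton. Maximality forces $C$ to hold there. Adding a second element to the fresh sort preserves $C$ but allows $\Phi$ to fail. So there is no partial solution, and the problem is undecidable.

Now suppose $\Sigma$ is strongly tame. By $(*)$, the sentence $\sigma:=\exists\boldsymbol y.\forall\boldsymbol u.\Phi$ is effectively equivalent to a first-order $\exists^*\forall^*$ sentence.

We first show that, for ground $C$, if $\sigma\land\neg C$ has a model then it has a standard one. Name the existential witnesses by constants. Eliminate the universal arithmetic variables, which is possible because no symbol has an arithmetic argument. Pass to the substructure generated by the constants. No cycle reaches $\mathbb A$, so the uninterpreted sorts that reach $\mathbb A$ are now finite. Hence the instances of the sentence involve only finitely many arithmetic atoms, about finitely many values of uninterpreted symbols. By completeness of $T$, we can replace these values by standard ones that satisfy the same atoms.

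Thus a partial solution exists iff $\sigma$ implies some sufficient condition in all structures. By compactness and Proposition 6(a,b), there is no partial solution iff some model of $\sigma$ has a substructure that is an obstruction.

Take $\gamma$ from Proposition 10, and add a fresh unary predicate $U_s$ for each uninterpreted sort $s$. The last condition is the satisfiability of the conjunction of:

- $\sigma$, with its witnesses named by fresh constants;
- the statement that the sets $U_s$ contain the original inputs of their sorts and are closed under the functions of $\Sigma$ with uninterpreted result sort;
- $\forall\boldsymbol y'.\gamma$, relativized to the sets $U_s$.

We need not restrict $\mathbb A$, since $\gamma$ has no arithmetic variables. This conjunction is a universal sentence, and adding unary predicates preserves strong tameness. Theorem 4 and Proposition 6(c) therefore decide its satisfiability. ∎

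## VIII. Related Work

*Synthesis.* We classify the problems defined in [2], which builds on [1]. The calculus of [3] allows quantified specifications and is complete for realizable ones, whereas our concern is termination on the unrealizable ones. Caulfield et al. [9] prove syntax-guided synthesis undecidable for EUF and identify a decidable fragment. Their setting includes a grammar for the programs. Akshay et al. [10] study the limits of loop-free synthesis in nonlinear arithmetic.

*Decidable classes.* For one sort, the boundary in Corollary 7 is classical and follows from the work of Rabin, Gurevich and Shelah [4], [6], [7], [11]. For many sorts, stratification and related acyclicity conditions are known to be sufficient for decidability [12], [13], [14]. Without uncomputables and arithmetic, they essentially cover the case of no cyclic outputs. Elad, Padon and Shoham [15] go beyond stratification with a decidable fragment that allows cycles on one ordered sort. We know of no earlier necessary and sufficient criterion for all many-sorted signatures and universal prefixes. Undecidability of universal Presburger arithmetic with a unary predicate is known [16], and Section VI-A uses the usual prime-power encoding.

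*Projections.* Without arithmetic, anchors amount to the covers of Gulwani and Musuvathi [17]. Covers can fail to exist when integers are added [18], [2]. Frames avoid this difficulty by naming only the finitely many values that a particular obstruction needs. The construction of the passive sets follows the idea of finite instantiation in [13].

*Systems with data.* A clock behaves like a register machine running over a database. Amalgamation [19] and acyclic or tree-like schemas [20] are known sources of decidability for such systems, and they informed Proposition 13. Its random construction adapts Fagin's extension axioms [21]. Representing counters by sets is familiar from first-order temporal logic [22]. Encoding paths by two equivalence relations is familiar from Petri nets with data [23].

## IX. Conclusions

We located the decidability boundary of total and partial function synthesis with uncomputable symbols, for every finite many-sorted signature over EUF, alone or with one of LIA and LRA. A synthesizer can read off from the declarations whether a terminating complete procedure exists for the corresponding class of specifications.

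Our procedures rely on enumeration. We have not implemented them and prove no complexity bounds for the decidable cases. Such bounds are a natural next step, as are classifications for mixed integer and real arithmetic, quantified background axioms, and outputs that depend on different inputs.
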